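# OPTIMALITY OF SUPPORT BUDGETS FOR CONSTRAINED NON-MONOTONE k-SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized greedy methods for orthant-submodular, $r$-wise monotone objectives charge each selected element for one displaced optimal element. Under a matroid, this support budget gives the coefficient $1/(1+\sqrt r)$, which is $\sqrt2-1$ for $k$-submodular objectives. Recent algorithms do better, but they assume the axioms on infeasible labelings and revisit their input. We show that withdrawing either resource makes $1/(1+\sqrt r)$ the exact threshold, for every $k\ge r\ge1$. If the axioms are required only on feasible labelings, any improvement takes exponentially many queries. If they hold everywhere and the objective is real-valued, any improvement in one pass takes memory linear in the stream length. Both bounds hold under a cardinality constraint $\rho$. One algorithm matches both, up to any fixed accuracy loss, using a single pass, only feasible labelings, and $O(\rho\log\rho)$ stored elements for fixed $r$.

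## 1 Introduction

In data allocation, a small number of examples is selected from a large collection and assigned to $k$ experts. Conflicts between examples make some label marginals negative. The $k$-submodular framework and its $r$-wise generalization limit these losses (Ward and Živný, 2016). The usual formulation imposes this limit even on allocations far above the budget, and it lets the algorithm scan the collection repeatedly.

Anonymous (2027) introduces Random-root, whose matroid coefficient is $R=1/(1+\sqrt r)$. That paper then replaces Random-root's support budget by finer label comparisons. It obtains $\alpha_r>R$ for $r\ge2$, and still larger coefficients when $k>r$. Its stated hypothesis is that the axioms hold on the full domain. The improvement suggests that $R$ comes from coarse accounting. We ask whether the support budget is instead the true cost of a natural restriction.

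It is the true cost of two different restrictions: assuming the axioms only on feasible labelings, and reading the input once. In each case the threshold is exactly $R$, and extra labels give no improvement. We also show that Random-root's $p$-system guarantee survives the first restriction on $p$-extendible systems. On general $p$-systems, for every integer $p\ge2$, no polynomial-query algorithm retains it.

**Table 1:** Coefficients for orthant-submodular, $r$-wise monotone objectives, up to an arbitrarily small loss. Starred entries concern nonnegative objectives with $r=2$.

| Access / domain of the axioms | Constraint | Coefficient | Source |
|---|---|---|---|
| Offline / full | matroid | $\alpha_r>R$ for $r\ge 2$ | Anonymous (2027) |
| Offline / full | matroid | $0.48^*$ | Wang et al. (2026) |
| Offline / full | cardinality | $1/2^*$ | Chen et al. (2026) |
| One pass / full | cardinality | $1/3^*$ | Nguyen and Thai (2020) |
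| Offline / feasible | cardinality or matroid | $R$, optimal | Theorem 2.1 |
| Offline / feasible | $p$-system | at most $R/p$ | Theorem 2.1 |
| One pass / full or feasible | cardinality | $R$, optimal | Theorem 2.2 |

**Related work.** Chen et al. (2026) first obtained $\sqrt2-1$ under a matroid. Our Theorem 2.1(a) combines Random-root's local inequality with the standard exchange argument (Mestre, 2006; Sakaue, 2017). The main contributions are the lower bounds and the one-pass algorithm. Liu et al. (2019) survey greedy bounds for monotone set functions defined only on a matroid. Pedramfar and Aggarwal (2026) restrict the *queries* to independent sets while keeping the axioms global, and retain $1-1/e$ for monotone submodular functions. Our offline bound restricts the *axioms* and permits arbitrary queries.

The best one-pass coefficient that we know of in the literature for non-monotone $k$-submodular objectives under a total size constraint is $1/3-\varepsilon$ (Nguyen and Thai, 2020; see Spaeh et al., 2025). Feldman et al. (2020) prove the one-pass barrier $1/2$ for monotone set functions, using the chained index problem of Cormode et al. (2019). Our memory bound reweights their coverage functions and adds a linear term, and its case $r=1$ is their barrier. Kazemi et al. (2021) give streaming algorithms for submodular functions with such linear terms.

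**Technical overview.** The offline bound hides an optimal set inside a nearly quadratic objective whose $r$-wise inequality runs out at the budget. The streaming algorithm tries all short sequences of acceptance thresholds. Its analysis places a convex penalty on the size of the comparison labeling and uses the slope of that penalty as the threshold. The slope changes slowly enough that a number of thresholds independent of $\rho$ suffices. The memory bound uses one valuable label with a linear cost, offset by small rewards on the other labels.

## 2 Problem formulation and main results

Let $|V|=n$ and $\Omega=\{0,\dots,k\}^V$. The support of $s\in\Omega$ is the set of elements with a positive label, and $|s|$ is its size. We write $s\preceq t$ when $t$ extends $s$, and $s+e_j$ when an unlabeled element $e$ receives label $j$. Labelings with disjoint supports are added in the same way. Put $\Delta_{e,j}f(s)=f(s+e_j)-f(s)$. Feasible supports form a downward-closed family $\mathcal I$ of rank $\rho\ge1$.

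Fix integers $k\ge r\ge1$. A *feasible-domain objective* is a real function on feasible labelings that satisfies

$$\Delta_{e,j}f(s)\ge\Delta_{e,j}f(t),\qquad \sum_{j\in H}\Delta_{e,j}f(t)\ge0\quad(H\subseteq[k],\ |H|=r)\tag{1}$$

whenever $s\preceq t$, $e\notin\operatorname{supp}(t)$ and $\operatorname{supp}(t)+e\in\mathcal I$. These conditions are orthant submodularity (OSM) and $r$-wise monotonicity. A *full-domain objective* is defined on $\Omega$ and satisfies (1) regardless of feasibility. For $r=2$, the full-domain objectives are the $k$-submodular functions (Ward and Živný, 2016).

Following Anonymous (2027), let $F=f-f(\mathbf0)$ and let $M$ be its feasible maximum. An algorithm has coefficient $\alpha$ if its output $Y$ is always feasible and $\mathbb EF(Y)\ge\alpha M$. Define

$$R(p,r)=\frac{2}{p+1+\sqrt{(p-1)^2+4pr}},\qquad R=R(1,r)=\frac1{1+\sqrt r}.$$

We repeatedly use the identity

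$$(r-1)R^2+2R=1.\tag{2}$$

In a *$p$-system*, the maximal feasible subsets of any set have sizes within a factor $p$ of each other. The family is *$p$-extendible* if, whenever $S\subseteq T\in\mathcal I$ and $S+e\in\mathcal I$, removing at most $p$ elements of $T\setminus S$ makes $T+e$ feasible. Matroids are $1$-extendible. Throughout, $p\ge1$ is an integer and $0<\varepsilon<1/2$.

**Theorem 2.1 (Feasible-domain threshold).**

*(a) For feasible-domain objectives on $p$-extendible systems, Random-root has coefficient $R(p,r)$. In particular, it has coefficient $R$ on matroids.*

*(b) For every integer $\ell\ge1$, there is a family of feasible-domain objectives on $p$-systems of rank $p\ell$, with $n=O(p\ell\sqrt r/\varepsilon)$, on which coefficient $R/p+\varepsilon$ requires at least*

$$\frac\varepsilon2\exp\left(\frac{\varepsilon^2\ell}{8pr}\right)-1$$

*value and independence queries in the worst case. For $p=1$, the constraint is a cardinality constraint. The objectives have $f(\mathbf0)=0$, are OSM on all of $\Omega$, and may be queried anywhere. For $r\le4$, they are nonnegative on feasible labelings.*

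For $p\ge2$ we have $R/p<R(p,r)$. Indeed, $R(p,r)$ is the positive root of $p(r-1)x^2+(p+1)x=1$, and (2) makes the left side smaller than one at $x=R/p$. The ratio between the two coefficients tends to $\sqrt p$ as $r\to\infty$.

In the *one-pass model*, the elements of $V$ arrive in a fixed adversarial order, with names from a known universe. The algorithm knows $k,r,\rho$ and may query labelings of elements that have arrived. A record holds an element, a label or a number.

**Theorem 2.2 (One-pass threshold).**

*(a) For feasible-domain objectives under a cardinality constraint $\rho$, a randomized one-pass algorithm has coefficient $R-\varepsilon$. With $\Gamma=\exp(O(r\varepsilon^{-4}\log(1/\varepsilon)))$, it stores $O(k+\Gamma\rho\log(2\rho))$ records and makes $O(\Gamma k\log(2\rho))$ value queries per arrival. Under any matroid, the same coefficient is attainable in one pass with $O(k)+(\rho/\varepsilon)^{O(\rho)}$ records.*

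*(b) Let $\rho$ be sufficiently large in terms of $r$ and $\varepsilon$, and let $n$ be a multiple of $\rho$. Every one-pass algorithm with coefficient $R+\varepsilon$ for full-domain objectives under cardinality constraint $\rho$ uses at least $\varepsilon^2n/(8\rho^3)$ bits, regardless of its running time.*

The objectives in Theorem 2.2(b) take both signs when $r\ge2$, as the real-valued model of Anonymous (2027) permits. We do not claim that bound for the subclass that is normalized and nonnegative on all of $\Omega$.

**A budgeted data-allocation example.** Let $S_j$ be the examples given to expert $j$. For monotone submodular coverage functions $C_j$, rewards $v_e$ and symmetric conflicts $w_{uv}\ge0$, consider

$$f(s)=\sum_jC_j(S_j)+\sum_{e\in\operatorname{supp}(s)}v_e-\sum_j\sum_{\{u,v\}\subseteq S_j}w_{uv}.$$

This function is OSM on $\Omega$. Any $r$ marginals of $e$ sum to at least $rv_e-\sum_{u\in\operatorname{supp}(s)}w_{eu}$. Anonymous (2027) ensures $r=2$ by taking $v_e$ to be half the conflict degree of $e$ in the entire collection. On the feasible domain, half the sum of its $\rho-1$ largest conflicts suffices. For dense conflicts, this reward is smaller by a factor of about $n/\rho$.

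**Comparison rows.** The *row* of $e$ at $s$ is $g=(\Delta_{e,j}F(s))_{j\in[k]}$. Its maximum, written $m(g)$ or $m(e\mid s)$, is nonnegative by (1). Let $\mathcal A(g)$ contain the vectors $a\le g$ whose $r$-term sums are all nonnegative. Each entry of such a vector is at least $-(r-1)m(g)$.

Fix an optimal labeling $o$ with support $O$, and let $o_C$ be its restriction to $C$. Call $(s,C)$ a *comparison pair* if $C\subseteq O\setminus\operatorname{supp}(s)$ and $\operatorname{supp}(s)\cup C\in\mathcal I$. Its gap is

$$D(s,C)=F(s+o_C)-F(s).$$

Thus $D(\mathbf0,O)=M$ and $D(s,\varnothing)=0$. For $u\in C$, OSM gives

$$D(s,C)-D(s,C-u)\le m(u\mid s).\tag{3}$$

If $(s+e_j,C)$ is a comparison pair, let $g$ and $a$ be the rows of $e$ at $s$ and $s+o_C$. Then $a\in\mathcal A(g)$ and

$$D(s,C)-D(s+e_j,C)=g_j-a_j\in[0,\,r\,m(g)].\tag{4}$$

Both statements involve only feasible labelings.

The *proportional rule* draws a label $J$ from the $r$ largest entries of $g$, with probabilities proportional to their positive parts. This rule and its estimates come from Ward and Živný (2016) and Anonymous (2027, Appendix C.1).

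**Lemma 2.3 (Charge of an insertion).** *Let $m=m(g)>0$ and $a\in\mathcal A(g)$. Under the proportional rule, $g_J>0$, and the charge $\chi=m+g_J-a_J$ satisfies $\chi\ge m$ and $\mathbb Eg_J\ge R\,\mathbb E\chi$.*

*Proof.* The first two assertions follow from the rule and from $a\le g$. Let $H$ index the $r$ largest entries, and put $b_j=(g_j)_+$ and $\sigma=\sum_Hb_j$. The nonnegative differences $g_j-a_j$ sum to at most $\sigma$ over $H$, and each probability is at most $m/\sigma$. Hence $\mathbb E\chi\le2m$. One $b_j$ equals $m$, and $b(b-2Rm)\ge-R^2m^2$ for every real $b$. By (2),

$$\sum_{j\in H}b_j(b_j-2Rm)\ge(1-2R)m^2-(r-1)R^2m^2=0.$$

Dividing by $\sigma$ gives $\mathbb Eg_J\ge2Rm$. □

## 3 Random-root on the feasible domain

### 3.1 Feasible comparisons

Random-root repeatedly selects an addable element with the largest $m(e\mid s)$, and stops when no addable element has a positive marginal. Its label distribution $q$ satisfies the following inequality, which depends only on the row (Anonymous, 2027, Theorem 3.1):

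$$p\,m(g)+q\cdot(g-a)\le\frac{q\cdot g}{R(p,r)}\qquad(a\in\mathcal A(g)).\tag{5}$$

For $p=1$, Lemma 2.3 shows that the proportional rule satisfies it too.

*Proof of Theorem 2.1(a).* Start from the pair $(\mathbf0,O)$. Suppose $e$ is selected with row $g$. If $e\in C$, delete it from $C$. Otherwise, use extendibility to delete at most $p$ elements of $C$ so that $e$ fits. Every deleted element was addable to $s$, so (3) bounds the total loss by $p\,m(g)$.

These deletions precede the label draw. By (4) and (5), the conditional expected decrease of $D$ is at most the expected gain divided by $R(p,r)$. At termination, each remaining $u\in C$ has $m(u\mid s)=0$, so $D\le0$ by (3). Summing over the at most $\rho$ steps gives $M\le\mathbb EF(Y)/R(p,r)$. □

### 3.2 A matching oracle bound

We use a hidden-set argument in the style of Vondrák (2013). Put $A=\sqrt r$, $\delta=\varepsilon/(2A)$ and $n=\lceil2p\ell/\delta\rceil$. For a set $O\subseteq V$ of size $p\ell$, let

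$$\mathcal I_O=\{S:|S|\le\ell\}\cup\{S:S\subseteq O\}.$$

Every maximal feasible subset of a set $W$ has size between $\min\{|W|,\ell\}$ and $\min\{|W|,p\ell\}$. Thus $\mathcal I_O$ is a $p$-system, and it is a cardinality constraint when $p=1$.

For a labeling $s$, let $S_1$ be its set of elements with label $1$, and write

$$x=\frac{|S_1\cap O|}{\ell},\quad y=\frac{|S_1\setminus O|}{\ell},\quad z=\frac{|s|-|S_1|}{\ell},\quad w=x+y,\quad \xi=\big(x-\delta(1+y)\big)_+.$$

Set $\psi(z)=\frac1{r-1}\int_0^z(A-1-Av)_+\,dv$ for $r\ge2$, and $\psi=0$ for $r=1$. In both cases $\psi$ is concave and nondecreasing, with

$$(r-1)\psi'(z)\ge A-1-Az,\qquad 0\le\psi(z)\le\frac{A-1}{2A(A+1)}.\tag{6}$$

The objective is

$$f_O(s)=\varphi(x,y)+\psi(z),\qquad \varphi(x,y)=(1+A\delta)w-\frac A2\,(w^2-\xi^2).\tag{7}$$

**Lemma 3.1.** *The function $f_O$ is OSM on $\Omega$ and is a feasible-domain objective for $\mathcal I_O$, with $M\ge p$. Every feasible labeling with $\xi=0$ has value at most $R+A\delta$. For $r\le4$, all feasible values are nonnegative.*

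*Proof.* The function $\varphi$ is continuously differentiable, with

$$\partial_x\varphi=1+A\delta-A(w-\xi),\qquad \partial_y\varphi=1+A\delta-A(w+\delta\xi).$$

Both expressions

$$w-\xi=\min\{w,\ \delta+(1+\delta)y\},\qquad w+\delta\xi=\max\{w,\ (1+\delta)x+(1-\delta^2)y-\delta^2\}$$

are nondecreasing in $x$ and $y$. Each marginal of $f_O$ integrates one of $\partial_x\varphi$, $\partial_y\varphi$, $\psi'$ over an interval of length $1/\ell$. This proves OSM on $\Omega$.

Labels other than $1$ have a common nonnegative marginal, so only $r$-term sums containing label $1$ need checking. If $\operatorname{supp}(s)+e\subseteq O$, then $y=0$ and $\partial_x\varphi\ge1$, which settles this case. Otherwise $w+z+1/\ell\le1$. Along the insertion we have $\xi\le1$, so both partial derivatives of $\varphi$ are at least $1-Aw$. Integrating this bound and (6) shows that $\ell$ times the $r$-term sum is at least

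$$1-A\Big(w+\frac1{2\ell}\Big)+A-1-A\Big(z+\frac1{2\ell}\Big)=A\Big(1-w-z-\frac1\ell\Big)\ge0.$$

Since $\partial_x\varphi\ge1$ at $y=0$, giving label $1$ to all of $O$ has value at least $p$.

A feasible labeling with $\xi=0$ has $w\le1$: either its support has size at most $\ell$, or $w=x\le\delta$. Its value is therefore at most

$$A\delta+\max_w\Big(w-\frac A2w^2\Big)+\frac{A-1}{2A(A+1)}=A\delta+\frac1{A+1}.$$

Finally, values inside $O$ are nonnegative, and $w-Aw^2/2\ge0$ when $w\le1$ and $A\le2$. □

*Proof of Theorem 2.1(b).* Choose $O$ uniformly at random. Call a set *revealing* if using it as $S_1$ gives $\xi>0$. For a fixed set, $\mathbb Ex=wp\ell/n\le\delta w/2$. If the set is revealing, then

$$x>\frac{\delta(1+w)}{1+\delta}\ge\mathbb Ex+\frac\delta2.$$

Hoeffding's inequality for $p\ell$ draws without replacement (Hoeffding, 1963) bounds the probability of this event by $\exp(-\delta^2\ell/(2p))$.

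Fix the random choices of an algorithm making at most $Q$ queries. Consider a reference execution that uses the cardinality constraint $\ell$ and evaluates (7) with $\xi$ replaced by zero. It does not depend on $O$. It determines at most $Q+1$ sets: the label-$1$ sets of its value queries and output, and the sets in its independence queries.

If none of these sets is revealing, the true execution agrees with the reference execution. For independence queries, this holds because every subset of $O$ with more than $\ell$ elements is revealing. The output then has value at most $R+A\delta$.

By symmetry, $M$ does not depend on $O$. Since $M\ge p$,

$$\frac{\mathbb EF(Y)}M\le\frac Rp+\frac\varepsilon2+(Q+1)\exp\Big(-\frac{\varepsilon^2\ell}{8pr}\Big).$$

The query bound follows. □

## 4 Support budgets in one pass

Set $\eta=\varepsilon/7$. We may assume $M>0$. Suppose first that a scale $U\in[M,2M]$ is known, and put $\mu=U/\rho$. Section 4.3 removes this assumption.

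### 4.1 Threshold sequences for large budgets

Consider a cardinality constraint with $\rho\ge4/\eta^3$. Define

$$\gamma=\frac{\eta^4}{4(r+1)},\qquad K=\lceil2/\gamma\rceil,\qquad \mathcal T=\{i\eta\mu:1\le i\le\lceil2/\eta^2\rceil\}.$$

Execute Algorithm 1 in parallel for every sequence in $\mathcal T^K$, and return the best result. Each arrival $e$ receives one fresh uniform variable $\omega_e\in[0,1]$. All runs use this same variable to draw their labels by inverse cumulative sampling.

**Algorithm 1** One threshold run

> **Require:** scale $U$ and thresholds $(\tau_1,\dots,\tau_K)\in\mathcal T^K$
> $s\leftarrow\mathbf0$; phase $i\leftarrow1$; load $L\leftarrow0$
> **for** each arriving $e$, as long as $|s|<\rho$ and $i\le K$, **do**
> &emsp; $g\leftarrow$ the row of $e$ at $s$
> &emsp; **if** $m(g)\ge\tau_i$ **then**
> &emsp;&emsp; draw $J$ by the proportional rule, using $\omega_e$
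> &emsp;&emsp; $s\leftarrow s+e_J$; $L\leftarrow L+m(g)+\mu$
> &emsp;&emsp; **if** $L\ge\gamma U$ **then** $i\leftarrow i+1$; $L\leftarrow0$
> **return** $s$

Offline, each insertion pays for a deletion in the same step. In a stream, insertions and the passage of optimal elements occur at different times. A penalty on the comparison size carries the payment from one event to the other. Define

$$P(t)=U\left(\frac{(t-(1-2\eta)\rho)_+}{\eta\rho}\right)^2,\qquad \Psi(s,C)=D(s,C)-P(|s|+|C|).$$

The function $P$ is convex and nondecreasing, and $P'$ has Lipschitz constant $2\mu/(\eta^2\rho)$. For $d=\lfloor\eta^3\rho/2\rfloor$, we have $d\ge\eta^3\rho/4$ and hence

$$|P'(t\pm d)-P'(t)|\le\eta\mu,\qquad \gamma\rho\le d,\qquad (r+1)\gamma U\le d\eta\mu.\tag{8}$$

Every insertion has positive gain. Thus $F(s)\ge0$ and $D(s,C)\le M\le U$ for the states of a run. Since $P((1-\eta)\rho)=U$,

$$\Psi(s,C)>0\quad\Longrightarrow\quad C\ne\varnothing\ \text{ and }\ |s|+|C|<(1-\eta)\rho\le\rho-1.\tag{9}$$

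**The analyzed run.** We construct one threshold sequence adaptively, together with a set $C\subseteq O$ of elements that have not yet arrived. This construction is used only in the proof.

Write $M$ as a telescoping sum of marginals along any order of $O$. Let the initial $C$ consist of the $\min\{|O|,\lfloor(1-2\eta)\rho\rfloor\}$ elements with the largest terms. Its penalty is zero, so averaging and OSM give

$$\Psi(\mathbf0,C)=F(o_C)\ge(1-3\eta)M.\tag{10}$$

At the start of each phase, replace $C$ by a subset maximizing $\Psi(s,\cdot)$. This does not decrease $\Psi$. Put $t=|s|+|C|$ and $\pi=P'(t)$. Choose as threshold the largest $\tau\in\mathcal T$ not exceeding $\max\{\pi-2\eta\mu,\eta\mu\}$. During the phase, remove each element of $C$ when it arrives, whether or not it is accepted.

Stop the construction as soon as $\Psi\le0$ or all $K$ phases are complete. Before then, (9) ensures that the run is not full and that the next step again yields a comparison pair. It also gives $\pi\le2\mu/\eta$, so

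$$\tau\ge\pi-3\eta\mu,\qquad\text{and either }\ \tau=\eta\mu\ \text{ or }\ \tau\le\pi-2\eta\mu.\tag{11}$$

The construction stops by the end of the stream, because $C$ is then empty.

The algorithm cannot tell when it rejects an optimal element. The next lemma shows that too few such rejections occur in one phase to move the slope appreciably.

**Lemma 4.1 (Few optimal rejections).** *In a phase with $\tau\le\pi-2\eta\mu$, fewer than $d$ elements of $C$ are rejected during the construction.*

*Proof.* Let $(s,C)$ be the pair at the start of the phase, after maximization. Suppose a $d$-th such rejection occurs, and let $(s',C')$ be the pair just after it.

The phase has not ended, so its accepted elements have maxima summing to less than $\gamma U$. By (3) and (4), an acceptance with maximum $m$ lowers $D$ by at most $(r+1)m$. A rejection from $C$ lowers it by less than $\tau$. Using (8),

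$$D(s,C)-D(s',C')<(r+1)\gamma U+d\tau\le d(\pi-\eta\mu).$$

On the other hand, (4) gives $D(s',C')\le D(s,C')$. The set $C'$ was a candidate in the maximization, and $|C'|\le|C|-d$. Therefore

$$D(s,C)-D(s',C')\ge D(s,C)-D(s,C')\ge P(t)-P(t-d)\ge d(\pi-\eta\mu),$$

a contradiction. □

For an accepted element $e$, define its charge $\chi_e$ as in Lemma 2.3. Here $g$ is its row at the current $s$, and $a$ is its row at $s+o_{C\setminus\{e\}}$.

**Lemma 4.2 (Total charge).** *On every outcome, the elements accepted during the construction satisfy $\sum_e\chi_e\ge(1-13\eta)M$.*

*Proof.* If all $K$ phases finish, their loads sum to at least $2U$. There are at most $\rho$ acceptances, so their maxima sum to at least $2U-\rho\mu=U\ge M$. Each charge is at least the corresponding maximum, which proves this case.

Otherwise the construction ends with $\Psi\le0$. We bound the decrease of $\Psi$ at each arrival.

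*Acceptance of $e\in C$.* The size $|s|+|C|$ is unchanged. By (3) and (4), $\Psi$ falls by at most $\chi_e$.

*Acceptance of $e\notin C$.* Each acceptance adds at least $\mu$ to the load. A phase therefore has at most $\lceil\gamma\rho\rceil\le d$ acceptances, and the size stays at most $t+d$. By (8) and (11), the penalty rises by at most

$$P'(t+d)\le\pi+\eta\mu\le\tau+4\eta\mu\le m(g)+4\eta\mu.$$

With (4), $\Psi$ falls by at most $\chi_e+4\eta\mu$.

*Rejection of $e\in C$.* The gap falls by less than $\tau$. If $\tau=\eta\mu$, then $\Psi$ falls by at most $\eta\mu$. Otherwise Lemma 4.1 keeps the size above $t-d$. The penalty then falls by at least $P'(t-d)\ge\pi-\eta\mu>\tau$, so $\Psi$ does not decrease.

Other arrivals change nothing. There are at most $\rho$ acceptances and at most $\rho$ rejections from $C$. Summing and using (10),

$$\sum_e\chi_e\ge(1-3\eta)M-5\eta U\ge(1-13\eta)M.\qquad\square$$

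**Proposition 4.3.** *The best of the parallel runs has expected value at least $(R-\varepsilon)M$.*

*Proof.* Consider an arrival $e$. Whether the construction is still active, whether it accepts $e$, and the rows $g,a$ are all determined before $\omega_e$ is drawn. Apply Lemma 2.3 conditionally and sum over the stream. By Lemma 4.2, the expected gain of the construction is at least $R(1-13\eta)M$. This is at least $(R-\varepsilon)M$ because $R\le1/2$.

On each outcome, extend the chosen thresholds arbitrarily to a sequence in $\mathcal T^K$. The run with that sequence uses the same variables $\omega_e$, so it reproduces the construction until it stops. Its later gains are positive. Thus the best run is at least as valuable as the construction on every outcome. □

### 4.2 Small budgets and general matroids

For small rank we can branch at every insertion. We adapt the marginal-guessing approach for monotone set functions (Huang et al., 2022; Huang and Ward, 2023).

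Maintain a tree of labelings with root $\mathbf0$. A node processes only elements arriving after its creation. For each positive multiple $\tau\le U$ of $\eta\mu$, a node $s$ keeps an initially empty set $B_\tau$. It adds an arriving $e$ to $B_\tau$ if $\operatorname{supp}(s)\cup B_\tau+e$ is independent and $m(e\mid s)\ge\tau$. It then creates a child $s+e_J$, using an independent proportional draw. The tree has depth at most $\rho$, and each node has at most $\rho^2/\eta$ children.

**Proposition 4.4.** *Under any matroid, the best node has expected value at least $(R-\varepsilon)M$.*

*Proof.* Follow a path from the pair $(\mathbf0,O)$, maintaining that all elements of $C$ arrive after the current node $s$ is created. Let $u$ be the earliest element of $C$. If $m(u\mid s)<\eta\mu$, delete $u$, losing less than $\eta\mu$ from $D$.

Otherwise, round $m(u\mid s)\le M\le U$ down to a multiple $\tau$ of $\eta\mu$. Just after $u$ arrives, $\operatorname{supp}(s)\cup B_\tau$ spans $u$. The set $\operatorname{supp}(s)\cup(C-u)$ does not span $u$, so it fails to span some $e\in B_\tau$. This element arrived no later than $u$. Move to its child and replace $C$ by $C-u$. The result is a comparison pair with the required arrival property.

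Since $m(u\mid s)\le m(e\mid s)+\eta\mu$, equations (3) and (4) show that $D$ falls by at most $\chi_e+\eta\mu$. Here $\chi_e$ uses the comparison row at $s+o_{C-u}$. Neither this row nor the choice of $e$ depends on the child's label draw.

After at most $\rho$ steps, $C$ is empty, so the charges sum to at least $M-\eta U$. Lemma 2.3 gives expected value at least $R(1-2\eta)M\ge(R-\varepsilon)M$. □

### 4.3 Scale guesses and resource bounds

*Proof of Theorem 2.2(a).* Use Section 4.1 for cardinality constraints with $\rho\ge4/\eta^3$, and Section 4.2 otherwise. We create scales lazily, as in Badanidiyuru et al. (2014).

Let $m^*\le M$ be the largest feasible singleton value of $F$ seen so far, including the current arrival. Maintain one copy of the algorithm for each $U=2^i$, $i\in\mathbb Z$, with $m^*\le U\le\rho m^*/\eta$. For a larger scale, every threshold exceeds $m^*$. Its copy would have rejected all arrivals so far, so starting it later changes nothing. The scale in $[M,2M)$ is never discarded. Returning the best stored labeling, or $\mathbf0$ if there is none, therefore retains the guarantee.

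There are $O(\log(\rho/\eta))$ live scales. In Section 4.1, each has $|\mathcal T|^K=\exp(O(r\varepsilon^{-4}\log(1/\varepsilon)))$ runs. A run stores $O(\rho+K)$ records and makes $O(k)$ queries per arrival, using shared scratch space for the row. In Section 4.2, each scale stores $(\rho/\varepsilon)^{O(\rho)}$ records. For $\rho<4/\eta^3$, this is $\exp(O(\varepsilon^{-3}\log(1/\varepsilon)))$, which is absorbed in $\Gamma$. □

## 5 The one-pass memory bound

### 5.1 The hard objective

Take a universe with blocks $W_1,\dots,W_\rho$ and one hidden element $o_i\in W_i$ per block. Put $O=\{o_1,\dots,o_\rho\}$ and $\theta=1-R$, so that $\theta^2=rR^2$. Define

$$\beta_i=\frac{\theta}{\rho-i+1}\quad(i\le\rho),\qquad T_j=\exp\Big(-\sum_{i<j}\beta_i\Big)\quad(j\le\rho+1).$$

For a set $S$, let $\lambda_j=\sum_{i\le j}\beta_i\,|S\cap(W_i-o_i)|$. We use the following coverage function, of the form introduced by Feldman et al. (2020):

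$$G(S)=1-\sum_{j=1}^{\rho}(T_j-T_{j+1})\,\mathbf1[o_j\notin S]\,e^{-\lambda_j}-T_{\rho+1}e^{-\lambda_\rho}.\tag{12}$$

Each subtracted term is a nonnegative multiple of a product $\prod_{v\in S}c_v$ with all $c_v\in[0,1]$. Thus $G$ is monotone and submodular, and $G(\varnothing)=0$.

**Lemma 5.1.** *The restriction of $G$ to $W_1\cup\dots\cup W_i$ does not depend on $o_i,\dots,o_\rho$. Moreover, $G(O)\ge1-\rho^{-\theta}$, while every $S$ disjoint from $O$ satisfies*

$$G(S)\le(1-\theta)^2+\frac{\theta^2|S|}{\rho}+\frac{1+\ln\rho}{\rho}.\tag{13}$$

*Proof.* For $S\subseteq W_1\cup\dots\cup W_i$, the terms with $j\ge i$ and the last term of (12) sum to

$$e^{-\lambda_i}\big((T_i-T_{i+1})\mathbf1[o_i\notin S]+T_{i+1}\big)=T_i\exp\big(-\lambda_{i-1}-\beta_i|S\cap W_i|\big).$$

This expression and the earlier terms depend only on $o_1,\dots,o_{i-1}$. Also $G(O)=1-T_{\rho+1}$, and $\sum_i\beta_i\ge\theta\ln\rho$.

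For (13), use $T_j-T_{j+1}\ge\beta_jT_{j+1}$ and $e^v\ge1+v$ to obtain

$$(T_j-T_{j+1})e^{-\lambda_j}\ge\frac\theta\rho\Big(1+\ln\frac{\rho}{\rho-j+1}+\ln T_{j+1}-\lambda_j\Big).$$

Since $\beta_i(\rho-i+1)=\theta$, we have $\sum_j\ln T_{j+1}=-\theta\rho$ and $\sum_j\lambda_j=\theta|S|$. Furthermore, $\ln(\rho^\rho/\rho!)\ge\rho-1-\ln\rho$. The sum subtracted in (12) is therefore at least

$$2\theta-\theta^2-\frac{\theta^2|S|}{\rho}-\frac{1+\ln\rho}{\rho},$$

which proves (13). □

With $S_1$ again denoting the elements labeled $1$, define

$$f(s)=G(S_1)+\frac{R^2}{\rho}\big(|s|-r|S_1|\big).\tag{14}$$

This function is OSM. Label $1$ has marginal at least $-(r-1)R^2/\rho$, and every other label has marginal $R^2/\rho$. Hence $f$ is a full-domain objective for every $k\ge r$.

By (2) and Lemma 5.1, giving label $1$ to all of $O$ has value at least $2R-\rho^{-\theta}$. If a feasible labeling avoids $O$, the terms in $|S_1|$ from (13) and (14) cancel. Its value is then at most $2R^2+(1+\ln\rho)/\rho$. We take $\rho$ large enough that $2R>\rho^{-\theta}$ and

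$$\frac{2R^2+(1+\ln\rho)/\rho}{2R-\rho^{-\theta}}\le R+\frac\varepsilon2.\tag{15}$$

### 5.2 Hiding the optimum in the stream

*Proof of Theorem 2.2(b).* Put $N=n/\rho$ and $W_i=\{i\}\times[N]\times\{0,1\}$. Draw independent uniform strings $X_i\in\{0,1\}^N$ and indices $I_i\in[N]$. The stream presents the blocks in order, and block $i$ contributes the $N$ elements $(i,v,X_{iv})$ with $v\in[N]$.

For $0\le h\le\rho$, *hybrid $h$* uses the hidden elements

$$o_i=\begin{cases}(i,I_i,X_{iI_i}),&i\le h,\\ (i,I_i,1-X_{iI_i}),&i>h.\end{cases}$$

The objective is (14), restricted to the stream. Let $E$ be the event that the output's support meets $O$. In hybrid $0$, no hidden element occurs in the stream, so $\Pr(E)=0$.

Suppose the algorithm uses $b$ bits. While block $i$ is read, we even allow it to query every labeling of $W_1\cup\dots\cup W_i$. Compare hybrids $i-1$ and $i$. Let $Z$ consist of the algorithm's random choices and all $X_j,o_j$ with $j<i$. Let $\Pi$ be its memory after block $i$. By Lemma 5.1, $\Pi$ is the same function of $(Z,X_i)$ in both hybrids.

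The bits of $X_i$ are independent and uniform given $Z$, and $I_i$ is independent of $(Z,X_i)$. Hence the mutual information satisfies

$$\mathrm I(X_{iI_i};Z,\Pi,I_i)=\frac1N\sum_{v=1}^N\mathrm I(X_{iv};\Pi\mid Z)\le\frac1N\,\mathrm I(X_i;\Pi\mid Z)\le\frac bN.$$

By Pinsker's inequality, replacing the last coordinate of $(Z,\Pi,I_i,X_{iI_i})$ by an independent fair bit changes its law by at most $\sqrt{b/(2N)}$ in total variation. The same holds with that coordinate complemented. The laws of $(Z,\Pi,o_i)$ in the two hybrids are therefore within $\sqrt{2b/N}$ of each other.

Given $(Z,\Pi,o_i)$, the later blocks, the later hidden elements and the rest of the execution have the same law in both hybrids. Thus $\Pr(E)$ changes by at most $\sqrt{2b/N}$. Summing over $i$ gives $\Pr(E)\le\rho\sqrt{2b/N}$ in hybrid $\rho$.

In that hybrid the stream contains $O$, and by symmetry all instances have the same optimum $M$. By (15),

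$$\frac{\mathbb EF(Y)}M\le R+\frac\varepsilon2+\rho\sqrt{\frac{2b}N}.$$

Coefficient $R+\varepsilon$ forces $b\ge\varepsilon^2N/(8\rho^2)=\varepsilon^2n/(8\rho^3)$. □

## 6 Conclusion

The support-budget coefficient $1/(1+\sqrt r)$ is the exact threshold for feasible-domain objectives and for one-pass maximization of real-valued objectives. Under a cardinality constraint, imposing both restrictions costs no more than imposing one. The known gains over $\sqrt2-1$, including those from extra labels, therefore depend on pairwise monotonicity at labelings that can never be returned. We have not determined the exact feasible-domain thresholds for $p\ge2$, or whether the one-pass algorithm can be made polynomial in $1/\varepsilon$.
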